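# Nonparametric Estimation of Networks with Homogeneous Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Production theory builds complicated cost functions from small homogeneous pieces that supply one another. We study additive regression models whose components are powers of the unit costs of an unknown network of $M$ sectors. Each sector has an unknown concave, linearly homogeneous cost function of a fixed number $k$ of prices. Risk is mean squared error under sub-Gaussian noise and the least favorable distribution of $p$ primary prices in a fixed box. The sample size $n$ that is needed depends on what is known about the elasticities of substitution. If they are bounded below, the minimax risk is $(M/n)^{4/(k+3)}$ up to logarithmic factors. This holds when $M\le n$, $p\ge kM$, the permitted depth is at least $2+\log_2M$, and $p$ and the depth are at most polynomial in $n$. If the elasticities are unrestricted, there are classes of acyclic networks that need a sample size of order $M^{ck/\log k}$, for $k\ge3$ and an absolute constant $c>0$. If the cost functions are twice continuously differentiable and the elasticities are bounded on both sides, any fixed accuracy needs only a power of $\log p$ observations, whatever the size and depth of the network. The estimator is not computationally efficient.

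## 1 Introduction

Economic theory says little about the formula for a cost function and a good deal about its shape. Härdle, Kim and Tripathi (2000) showed how two shape restrictions, additive separability and homogeneity, can be used together against the curse of dimensionality. Under their design and bandwidth conditions, a twice differentiable additive component that is homogeneous of known degree in $k$ variables is estimated with squared error of order $n^{-4/(k+3)}$. The variables of the other component drop out of the rate, as in Stone (1985), and homogeneity removes one more, as in Tripathi and Kim (2003). The authors also note the drawback: additivity forbids interaction between the blocks of variables.

In production economics homogeneous blocks interact by supplying one another. Feed is made from grain and fuel, grain from land and fertilizer, and fuel enters again at each stage. The result is a network, with shared intermediate goods and possibly with cycles. See, for instance, Baqaee and Farhi (2019). We ask whether the statistical benefit of homogeneity survives in such a network. Our model is

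$$y_i=f(X_i)+\varepsilon_i,\qquad f(x)=\sum_{v=1}^M\beta_v\,c_v(x)^{\alpha_v},\qquad c_v=g_v(c_{v_1},\dots,c_{v_k}).\tag{1.1}$$

Here $x$ is a vector of $p$ primary prices and $c_v$ is the unit cost of sector $v$. Each supplier $v_1,\dots,v_k$ is a sector or a primary input. The functions $g_v$ are nondecreasing, concave and linearly homogeneous. They are unknown, as are the lists of suppliers, the weights $\beta_v$ and the degrees $\alpha_v$.

The difficulty is that errors in the $g_v$ can accumulate along supply chains. In an acyclic network, approximating every $g_v$ to within $1/M$ shows that a sample size of order $M^{(k+1)/2}$ gives a fixed accuracy when $p\le M$. By comparison, $M$ separate regressions need a sample size of order $M$. We show that the true cost depends on the Allen elasticities of substitution within sectors. In all three results $k$ is fixed, the prices, the degrees and $\sum_v|\beta_v|$ are bounded, the noise is sub-Gaussian, and the design is the least favorable one.

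- **Elasticities bounded below.** The risk is at most $(M/n)^{4/(k+3)}$ times logarithmic factors in $n$, $p$ and the depth. This is the rate for one homogeneous component estimated from $n/M$ observations. It is sharp up to those factors if $M\le n$, $p\ge kM$ and logarithmic depth is permitted. No differentiability is needed.

- **Elasticities unrestricted.** Accumulation does occur. For $k\ge3$, a class of acyclic networks with $M$ sectors and at most $M$ inputs needs a sample size of order $M^{ck/\log k}$ for a fixed accuracy. This holds even if the wiring is known and only one function of $k$ variables is unknown.

- **Elasticities bounded on both sides.** For twice continuously differentiable $g_v$, the number of sectors drops out. A fixed accuracy is reached once $n$ exceeds a power of $\log p$, where the power depends on the accuracy.

Lewbel and Linton (2007) estimate functions with a homothetically separable block, and Menzel (2021) uses nested CES technologies as sieves. Minimax rates for compositions are given by Horowitz and Mammen (2007), Juditsky, Lepski and Tsybakov (2009) and Schmidt-Hieber (2020). These rates treat the size of the composition as a constant. Bounds with explicit dependence on size are available for neural networks. Barron and Klusowski (2018) obtain a risk bound polynomial in the depth and logarithmic in the width. Golowich, Rakhlin and Shamir (2018) remove the dependence on size under norm constraints. Both assume a known activation function. Zhang and Zhou (2024) allow unknown functions at the nodes, with a bound that accumulates over the layers. We know of no earlier result that determines the dependence on $M$ in (1.1). The tools we borrow are credited where they are used.

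Section 2 defines the networks and the estimator, and Section 3 states the three theorems. Section 4 applies them to equilibrium prices in an input-output economy. The proofs are in the Appendix.

## 2 Estimation

### 2.1 Networks and the Shift Argument

Call $g:\mathbb R_{++}^k\to\mathbb R_{++}$ an *aggregator* if it is nondecreasing and homogeneous of degree one, and $g(\mathbf 1)=1$. The last condition fixes the units in which goods are measured. A *network* assigns to each of $M$ sectors an aggregator $g_v$ and a list of $k$ suppliers. Repetitions and cycles are allowed. Given $x\in[1,\lambda]^p$, put $c_i^t=x_i$ for each primary input $i$, and for each sector $v$ put

$$c_v^0=1,\qquad c_v^t=g_v\big(c_{v_1}^{t-1},\dots,c_{v_k}^{t-1}\big).\tag{2.1}$$

All these numbers lie in $[1,\lambda]$. In (1.1) we take $c_v=c_v^T$ and call $T$ the *depth*. For an acyclic network and $T\ge M$ this is the ordinary composite function. Exact equilibria of cyclic networks are treated in Section 4.

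The following observation explains how accumulation can be avoided. Suppose that each $g_v$ is replaced by an aggregator $\tilde g_v$ with

$$\tilde g_v(w)+\delta\le g_v(w+\delta\mathbf 1).\tag{2.2}$$

If $\tilde c+\delta\le(1+\delta)c$ holds for the suppliers of $v$, then monotonicity and homogeneity give the same inequality for $v$. The error therefore does not grow with the depth. We shall show that a lower bound on the elasticities makes an approximation of the form (2.2) almost as cheap as a uniform approximation to within $\delta$.

### 2.2 Two-Step Procedure

Let $\mathcal F$ be a class of regression functions bounded by $b$. To estimate $f(x)$, let $D=\{X_1,\dots,X_n,x\}$.

In the first step we choose a finite list $\mathcal N(D)$ of functions $u:D\to[-b,b]$ such that every member of $\mathcal F$ is uniformly within $\delta$ of one of them on $D$. The list depends only on the unordered set $D$. Our classes are equi-Lipschitz, so we may first round the points to a fine grid, which makes the choice measurable.

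In the second step we average over the list:

$$\hat f(x)=\frac1{n+1}\sum_{m=0}^n\sum_{u\in\mathcal N(D)}\omega_m(u)\,u(x),\qquad \omega_m(u)\propto\exp\Big\{-\frac14\sum_{i\le m}(y_i-u(X_i))^2\Big\},\tag{2.3}$$

where each $\omega_m$ sums to one. This is the progressive mixture rule, see Catoni (2004), applied to a list that depends on the design. Its risk is of order $\delta^2+n^{-1}\max_D\log|\mathcal N(D)|$. The substance of our upper bounds is the construction of short lists.

## 3 Asymptotic Theory

Fix $k\ge2$, $\lambda>1$, $B\ge1$ and $\kappa\ge0$. From here on, positive constants $c$ and $C$ depend only on these four numbers unless we say otherwise. We use the following conditions.

**A1.** The pairs $(X_i,y_i)$ are iid. The distribution $P$ of $X_i$ is any distribution on $[1,\lambda]^p$.

**A2.** $E(e^{t\varepsilon}\mid X)\le e^{t^2/2}$ for all real $t$.

**A3.** The function $f$ has the form (1.1), with $\sum_v|\beta_v|\le B$ and $\max_v|\alpha_v|\le B$, for a network of $M$ sectors and depth $T$ whose aggregators belong to a class $\mathcal G$.

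For $n\ge3$ let $R_n(\mathcal G)=\inf_{\hat f}\sup E\int(\hat f-f)^2dP$, where the supremum is over all models satisfying A1–A3. The lower bounds below use standard normal errors and finitely supported designs.

The Allen elasticities of a smooth aggregator are $\sigma_{ij}=g\,g_{ij}/(g_ig_j)$ for $i\ne j$, where subscripts denote derivatives. We compare three classes $\mathcal G_0\supset\mathcal G_1\supset\mathcal G_2$. The index is the number of sides on which the elasticities are bounded.

- $\mathcal G_0$ consists of all concave aggregators.
- $\mathcal G_1$ consists of the $g\in\mathcal G_0$ for which $g^{1+\kappa}$ is supermodular. For smooth $g$ with positive first derivatives this says that $\sigma_{ij}\ge-\kappa$.
- $\mathcal G_2$ consists of the twice continuously differentiable $g\in\mathcal G_0$ with positive first derivatives and $|\sigma_{ij}|\le\kappa$.

Recall that $g$ is supermodular if $g(w)+g(w')\le g(w\wedge w')+g(w\vee w')$. Already for $\kappa=0$, the class $\mathcal G_1$ contains every technology whose inputs are substitutes. This includes all CES technologies, with fixed proportions and perfect substitutes as the extreme cases. For $k=2$ we have $\mathcal G_1=\mathcal G_0$.

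**Theorem 1.** *For all $M,T,p\ge1$,*

$$R_n(\mathcal G_1)\le C\Big(\frac{M\log^k(nT)}{n}\Big)^{4/(k+3)}+C\,\frac{M\log(M+p)}{n}.$$

*If $M\le n$, $p\ge kM$ and $T\ge2+\log_2M$, then $R_n(\mathcal G_1)\ge c\,(M/n)^{4/(k+3)}$.*

Thus depth, feedback, unknown wiring and unknown degrees together cost only logarithmic factors. One might hope that concavity, which cost minimization always provides, gives the same conclusion. It does not.

**Theorem 2.** *(i) For all $M,T,p\ge1$,*

$$R_n(\mathcal G_0)\le C\Big(\frac{M\,T^{(k-1)/2}}{n}\Big)^{4/(k+3)}+C\,\frac{M\log(M+p)}{n}.$$

*(ii) Let $k\ge3$ and $\gamma_k=(k-2)/(8\lceil\log_2k\rceil+20)$. If $M\ge C$, $p\ge M$, $T\ge M$ and $n\le cM^{\gamma_k}$, then $R_n(\mathcal G_0)\ge c$. This remains true if the wiring is known and acyclic, and all unknown aggregators are equal.*

For $p=T=M$, the exponent of $M$ in the sample size needed for a small fixed accuracy therefore lies between $\gamma_k$ and $(k+1)/2$. We have not optimized $\gamma_k$. It exceeds one for $k\ge79$ and grows like $k/\log k$. The proof builds a network whose cost minimization problem is an interactive proof. This lets a very small feature of a technology affect the final price by a constant amount.

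The last theorem goes in the opposite direction.

**Theorem 3.** *For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta,k,\lambda,B,\kappa$, such that for all $M,T,p\ge1$,*

$$R_n(\mathcal G_2)\le\delta+\frac{\{\log(8np)\}^{C_\delta}}{n}.$$

*One estimator attains this bound simultaneously for all $M$ and $T$, and also for pointwise limits of these regression functions.*

The reason is as follows. By Euler's theorem, cost shares define a random walk from a good back to a primary input. Curvature at a sector matters only to the extent that its suppliers have different prices. To first order, such differences carry information about where the walk will end, and the total information is at most $\log(p+1)$ however long the walk is. The proof repeats this argument for the nonlinear corrections. It gives no useful value for $C_\delta$, and we do not claim a polynomial rate uniformly in $M$.

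## 4 Application

### 4.1 Setup

We first check that (1.1) contains the model of Härdle, Kim and Tripathi (2000) when both components are homogeneous of nonzero degree. Let $f_1$ be twice continuously differentiable on the positive orthant and homogeneous of degree $\alpha\neq0$. Write $f_1=g_0^\alpha h$, where $g_0$ is the geometric mean and $h$ depends only on the log price ratios. Cut $h$ off smoothly outside the range of these ratios on the box. For large $K$ the function $g_1=g_0(1+h/K)^{1/\alpha}$ is a multiple of a member of $\mathcal G_1$, and $f_1=K(g_1^\alpha-g_0^\alpha)$ on the box. Their model is thus a case of $M=4$ and $T=1$, with $k$ the larger block size and $B$ large enough.

Now consider an input-output economy with cycles, in which the $c_v$ in (1.1) are equilibrium prices. Suppose that each sector spends a share of at least $1/\Lambda$ on primary inputs, where $\Lambda\ge1$. The precise condition is as follows.

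**A4.** Starting from any prices in $[1,\lambda]^k$, multiplying the prices of the non-primary suppliers of $v$ by $r\in[1,\lambda]$ multiplies $g_v$ by at most $r^{1-1/\Lambda}$.

### 4.2 Results

**Corollary 4.** *Under A4 the equations $c_v=g_v(c_{v_1},\dots,c_{v_k})$ have a unique solution in $[1,\lambda]^M$. Let A1–A3 hold with this solution in place of $c^T$. For aggregators in $\mathcal G_1$, the upper bound of Theorem 1 holds with $\log(nT)$ replaced by $\log(n\Lambda)$. For aggregators in $\mathcal G_2$, Theorem 3 holds uniformly in $\Lambda$.*

A small common proportional error in the $g_v$ can be magnified by the factor $\Lambda$ in equilibrium. By the corollary, this multiplier nevertheless enters the risk only through its logarithm for $\mathcal G_1$, and does not enter the bound for $\mathcal G_2$.

## 5 Conclusion

When elasticities of substitution are bounded below, a network of homogeneous components has the risk of its components estimated separately, up to logarithmic factors. Concavity alone does not give this when $k$ is large. With bounds on both sides, a fixed accuracy can be reached with a sample size that does not depend on the size of the network.

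These results concern the regression function under the least favorable design. They do not identify the individual sectors, and the estimator is not practical. The exact exponent of $M$ in Theorem 2 and the best rate in Theorem 3 remain open.

## Appendix

All nets are in the supremum norm, and $\operatorname{aconv}$ denotes the absolutely convex hull. We use two standard facts.

**(F1)** The concave functions on a fixed cube in $\mathbb R^m$, with a fixed bound and a fixed Lipschitz constant, have $\delta$-nets of log-size $O(\delta^{-m/2})$ (Bronshtein, 1976). Without concavity the bound is $O(\delta^{-m})$.

**(F2)** If $S\subset[-b,b]^n$ has a $\delta$-net of log-size $H$ and $\delta\le b$, then $\operatorname{aconv}S$ has a $2\delta$-net of log-size $O\{(b/\delta)^2(H+1)\log(2n)\}$. This is Maurey's sampling argument (Pisier, 1981), with Hoeffding's inequality applied in each coordinate.

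For the lemmas of Assouad, Fano and Varshamov–Gilbert, see Tsybakov (2009, Chapter 2).

**Lemma 1. (Risk of the Two-Step Estimator)** *Assume A1 and A2, and suppose that $\log|\mathcal N(D)|\le H$ for all $D$. Then for $f\in\mathcal F$ the risk of (2.3) is at most $C_b(\delta^2+H/n)$.*

*Proof.* Add an independent observation with index $n+1$. Let $D=\{X_1,\dots,X_{n+1}\}$ and $d_u=u-f$. Exchanging $X_{m+1}$ and $X_{n+1}$ changes neither $D$ nor $\omega_m$. By Jensen's inequality, the risk is therefore at most the average over $m$ of

$$r_m=E\sum_u\omega_m(u)\,d_u(X_{m+1})^2.$$

Put $\ell_i(u)=d_u(X_i)^2-2\varepsilon_id_u(X_i)$, and let $Z_m$ be the average of $\exp\{-\frac14\sum_{i\le m}\ell_i(u)\}$ over $\mathcal N(D)$. Given the design and the earlier errors, A2 bounds the mean of $e^{-\ell_i(u)/4}$ by $e^{-d_u(X_i)^2/8}\le1-c_b\,d_u(X_i)^2$. Hence $E\log(Z_{m+1}/Z_m)\le-c_br_m$. Keeping only a member of the list within $\delta$ of $f$ gives $E\log Z_{n+1}\ge-H-(n+1)\delta^2/4$. Since $Z_0=1$, summing over $m$ proves the lemma. ∎

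**Lemma 2. (Approximation up to a Shift)** *Let $0<\eta\le\delta\le1/2$. The supermodular aggregators can be partitioned into at most $\exp\{C\delta^{-(k-1)/2}\log^k(1/\eta)\}$ groups, so that any $g$ and $\tilde g$ in the same group satisfy*

$$\tilde g(w)+\delta\le g(w+\delta\mathbf 1)+(\lambda+1)\eta\qquad\text{for all }w\in[1,\lambda]^k.$$

*Proof.*

(i) *Techniques.* A supermodular aggregator is concave, a fact that goes back to Choquet (1954). Indeed, if $g$ is smooth, Euler's theorem gives

$$d^T\nabla^2g(w)\,d=-\sum_{i<j}g_{ij}\,w_iw_j\,(d_i/w_i-d_j/w_j)^2\le0.$$

The general case follows by mollifying in the variables $\log w_i$, which preserves homogeneity and supermodularity.

Let $\mathcal A=\{a\in\mathbb R_+^k:a\cdot w\ge g(w)\text{ for all }w\}$. For each $w$, a supergradient at $w$ is a member of $\mathcal A$ with $a\cdot w=g(w)$. We call it *optimal* at $w$. Put $r(a)=a\cdot\mathbf 1-1\ge0$. If $a$ is optimal at a point of $[1,\lambda+1]^k$, then $a\cdot\mathbf 1\le\lambda+1$.

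We treat the region $w_1\le\dots\le w_k$. The final partition is the common refinement over the $k!$ orderings. For $1\le l<k$ let $z_l=w_{l+1}-w_l$, let $e^l$ be the indicator vector of $\{l+1,\dots,k\}$, and let $a^l=a\cdot e^l$. Then

$$a\cdot w=w_1\{1+r(a)\}+\sum_lz_la^l.\tag{A.1}$$

For $t>0$ define $m_l(t)=\inf\{a^l:a\in\mathcal A,\ r(a)\le t\}$. An optimal $a$ at $\mathbf 1$ has $r(a)=0$, so $m_l(t)\in[0,1]$.

(ii) *The use of supermodularity.* For $s>0$ we have $g(w)+s\le g(w\wedge s\mathbf 1)+g(w\vee s\mathbf 1)$. Apply this with $s=w_2$, then to $w\vee w_2\mathbf 1$ with $s=w_3$, and so on. We obtain

$$g(w)-w_1\le\sum_l\big\{g(w_l\mathbf 1+z_le^l)-w_l\big\}\le\sum_l\big\{w_lt+z_lm_l(t)\big\}.$$

Suppose that $a$ is optimal at $w\in[1,\lambda+1]^k$ and $r(a)\le t$. Then $a^l\ge m_l(t)$ for every $l$. Comparing the last display with (A.1) gives

$$0\le z_l\{a^l-m_l(t)\}\le C_0t,\qquad C_0=k(\lambda+1).\tag{A.2}$$

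(iii) *The partition.* Let $\mathcal D=\{\eta,2\eta,4\eta,\dots\}$, stopped at the first element that is at least $\lambda$. For $z\in[0,\lambda]$ let $\bar z$ be the least element of $\mathcal D$ with $\bar z\ge z$, so that $\bar z\le\max(2z,\eta)$. For $t\in\mathcal D$ and $\zeta\in\mathcal D^{k-1}$ put

$$\mathcal A_{t\zeta}=\big\{a\in\mathcal A:\ r(a)\le t,\ \ \zeta_l\{a^l-m_l(t)\}\le2C_0t\text{ for all }l\big\}.$$

If this set is not empty, define on $[0,1]^{k-1}$

$$h_{t\zeta}(u)=\frac1t\inf_{a\in\mathcal A_{t\zeta}}\Big[r(a)+\sum_lu_l\zeta_l\{a^l-m_l(t)\}\Big].$$

This function is concave, and its values and Lipschitz constant are bounded by $C$. If $w\in[1,\lambda]^k$ and $z_l\le\zeta_l$ for all $l$, then (A.1) gives

$$\inf_{a\in\mathcal A_{t\zeta}}a\cdot w=w_1+\sum_lz_lm_l(t)+w_1t\,h_{t\zeta}(u),\qquad u_l=\frac{z_l}{w_1\zeta_l}.\tag{A.3}$$

We group the aggregators so that, within a group, the same sets $\mathcal A_{t\zeta}$ are empty, the numbers $m_l(t)$ agree to within $\eta$, and the functions $h_{t\zeta}$ agree to within $\delta/(2\lambda)$. Since $|\mathcal D|\le C\log(1/\eta)$ and $k\ge2$, (F1) gives the stated number of groups.

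(iv) *Verification.* Fix $w\in[1,\lambda]^k$ in the region. Let $a$ be optimal for $g$ at $w+\delta\mathbf 1$, a point with the same gaps $z_l$. Take $t=\overline{r(a)}$ and $\zeta_l=\bar z_l$. Then $a\in\mathcal A_{t\zeta}$. For $\zeta_l\le2z_l$ the required inequality is (A.2), and for $\zeta_l=\eta$ it follows from $\eta\le t$ and $a^l\le C_0$. The corresponding set for $\tilde g$ is therefore not empty. Applying (A.3) to both aggregators,

$$\tilde g(w)\le a\cdot w+\lambda\eta+\delta t/2=g(w+\delta\mathbf 1)-\delta-\delta r(a)+\lambda\eta+\delta t/2.$$

Finally, $\delta t/2\le\delta r(a)+\eta$. ∎

**Proof of Theorem 1.**

(i) *Upper bound.* Let $\rho=1+\kappa$. For $g\in\mathcal G_1$ the function $w\mapsto g(w_1^{1/\rho},\dots,w_k^{1/\rho})^\rho$ is a supermodular aggregator. With these aggregators and the inputs $x_i^\rho$, the network computes $(c_v^t)^\rho$. In covering the functions $c_v^T$ we may therefore replace $\lambda$ by $\lambda^\rho$ and assume that all aggregators are supermodular.

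Apply Lemma 2 with $\eta=\delta/T$. Take two networks with the same wiring whose corresponding aggregators lie in the same groups. We claim that

$$\tilde c_v^t+\delta\le(1+\delta)\{1+(\lambda+1)\eta\}^t\,c_v^t.$$

This is clear for primary inputs and for $t=0$, because prices are at least one. For a sector, Lemma 2 gives $\tilde g_v(w)+\delta\le\{1+(\lambda+1)\eta\}\,g_v(w+\delta\mathbf 1)$, and the claim follows by induction from monotonicity and homogeneity. By symmetry, $|\tilde c_v^T-c_v^T|\le C\delta$ on the whole box.

There are at most $(M+p)^{kM}$ wirings. Round each $\beta_v$ to within $\delta/M$ and each $\alpha_v$ to within $\delta$. This gives a $C\delta$-net of the regression functions with log-size at most

$$CM\big\{\delta^{-(k-1)/2}\log^k(T/\delta)+\log(M+p)\big\}.$$

Apply Lemma 1 with $\delta=\{M\log^k(nT)/n\}^{2/(k+3)}$, which is at least $1/n$. If this value exceeds $1/2$, the bound is trivial.

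(ii) *Lower bound.* Take $J=\lceil M/2\rceil$ sectors with disjoint blocks of $k$ primary inputs. Let $f$ be the minimum of their costs, computed by a balanced tree of $J-1$ further sectors. The minimum of two prices belongs to $\mathcal G_1$.

Let $\varphi$ be smooth, supported in $(-\frac12,\frac12)^{k-1}$, with $\varphi(0)=1$. For small $\delta$ let $\mathcal Z$ be a grid of spacing $\delta$ in $[\frac14\log\lambda,\frac12\log\lambda]^{k-1}$. For signs $\xi_{jz}$, give sector $j$ the aggregator

$$g_j(w)=(w_1\cdots w_k)^{1/k}\exp\Big\{c_1\delta^2\sum_{z\in\mathcal Z}\xi_{jz}\,\varphi\Big(\frac{u-z}{\delta}\Big)\Big\},\qquad u_i=\log(w_i/w_k).$$

For small $c_1$ its first derivatives and mixed second derivatives are positive, so $g_j\in\mathcal G_1$.

Let $P$ be uniform on the $J|\mathcal Z|$ points at which one block has prices $(e^{z_1},\dots,e^{z_{k-1}},1)$, $z\in\mathcal Z$, and all other prices equal $\lambda$. Changing one sign changes $f$ at exactly one of these points, by an amount of order $\delta^2$. The Kullback–Leibler divergence between the two samples is at most $Cn\delta^{k+3}/M$. With $\delta=c(M/n)^{1/(k+3)}$, Assouad's lemma gives a risk of at least $c\delta^4$. ∎

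**Proof of Theorem 2.**

(i) Write $g(w)=w_k\,g(w/w_k)$. The second factor is a bounded, Lipschitz, concave function of $k-1$ ratios in $[1/\lambda,\lambda]$. By (F1), $\mathcal G_0$ splits into $\exp\{C(T/\delta)^{(k-1)/2}\}$ groups within which $\tilde g\le(1+\delta/T)g$ on $[1,\lambda]^k$. Induction gives $\tilde c_v^T\le e^\delta c_v^T$. Conclude as in the proof of Theorem 1.

(ii) *The unknown technology.* Let $J=k-2$, let $Q$ be a large integer, and let $U=\{1,\dots,Q\}^J$. For $u\in U$ define a probability vector $a(u)$ and an integer vector $\nu(u)$, both of length $k$, by

$$a_i(u)=\frac{u_i}{2JQ}\ \ (i\le J),\qquad a_{J+1}(u)=\frac{|u|^2}{2JQ^2},\qquad a_{J+2}(u)=1-\sum_{i\le J+1}a_i(u),$$

$$\nu_i(u)=|u|^2-4JQu_i\ \ (i\le J),\qquad\nu_{J+1}(u)=|u|^2+2JQ^2,\qquad\nu_{J+2}(u)=|u|^2.$$

With $K=4JQ^2$ we have

$$a(u')\cdot\nu(u)=|u'-u|^2,\qquad|\nu_i(u)|\le K.\tag{A.4}$$

For nonempty $W\subset U$ let $g_W(w)=\min_{u'\in W}a(u')\cdot w$. This is a concave aggregator. We construct a network and price vectors $x^u$ so that the cost at $x^u$ reveals whether $u\in W$.

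*The prices.* Put $d=\lceil\log_2k\rceil$ and $N=24K^2$, and choose a prime $q\in[20dN,40dN]$. Fix distinct points $e_1,\dots,e_k\in\{0,1\}^d$. For each $u$ let $P_u$ be a multilinear polynomial on $\mathbb F_q^d$ with $P_u(e_i)=\nu_i(u)\bmod q$. A *claim* is a pair $(z,b)\in\mathbb F_q^d\times\mathbb F_q$. It is true for $u$ if $P_u(z)=b$. There is one primary input for each claim, and one further input called *reject*. In $x^u$ the true claims have price $1$ and all other inputs have price $\lambda$.

*A purchasing problem.* A buyer chooses a claim and starts with score zero. She then passes through $N$ stages. If the current claim is $(z,b)$, a stage runs as follows.

- (a) She chooses $u'\in W$, and an index $i$ is drawn from $a(u')$.
- (b) She announces an integer $\hat\nu\in[-K,K]$, which is added to her score. She also announces a polynomial $\pi$ over $\mathbb F_q$ of degree at most $d$, with $\pi(0)=b$ and $\pi(1)=\hat\nu\bmod q$.
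- (c) An element $\tau$ is drawn uniformly from $\mathbb F_q$, and the claim becomes $(z+\tau(e_i-z),\,\pi(\tau))$.

At the end she buys the input of the current claim if her score is at most $N/2$. Otherwise she buys the reject input. Steps (b) and (c) merge two claims about a polynomial into one. This device comes from interactive proofs. See Lund, Fortnow, Karloff and Nisan (1992) and Goldwasser, Kalai and Rothblum (2015).

Let $f_W(x)$ be her least expected payment at prices $x$. Backward induction computes $f_W$ by an acyclic network. Each position before step (a) is a sector with aggregator $g_W$. Every other choice is a tree of pairwise minima, and every other lottery is a tree of pairwise weighted averages. Only $g_W$ depends on $W$.

A position before step (a) consists of a stage, a score and a claim, so there are at most $N(2NK+1)q^{d+1}\le q^{d+4}$ of them. The three steps branch in at most $k$, $q^d$ and $q$ ways. The numbers of sectors and of inputs are therefore at most $4kq^{2d+5}\le CQ^{8d+20}$. We take $Q$ as large as the budget $M$ allows, so that $|U|\ge cM^{\gamma_k}$.

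*The cost at $x^u$.* If $u\in W$, the buyer can always choose $u'=u$, start from a true claim, announce $\nu_i(u)$, and take $\pi(\tau)=P_u(z+\tau(e_i-z))$. Her claim stays true, and by (A.4) the increments of her score have mean zero. By Hoeffding's inequality the score exceeds $N/2$ with probability at most $\exp\{-N/(8K^2)\}=e^{-3}<0.05$. Hence

$$f_W(x^u)\le1+0.05(\lambda-1).$$

Now let $u\notin W$, and consider any strategy. Suppose that at some stage the current claim is false or $\hat\nu\ne\nu_i(u)$. Since $q>2K$, the polynomial $\pi$ then differs from $\tau\mapsto P_u(z+\tau(e_i-z))$. Both have degree at most $d$, so the new claim is true with probability at most $d/q$. The probability of such an escape at any stage is at most $Nd/q\le0.05$.

If no escape occurs, the buyer can pay $1$ only if all her announcements were truthful and the drawn values $\nu_i(u)$ sum to at most $N/2$. By (A.4) each of these values has conditional mean at least one. The Azuma–Hoeffding inequality bounds the probability of such a sum by $e^{-3}$. Hence

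$$f_W(x^u)\ge1+0.9(\lambda-1).$$

*The risk.* Let $P$ be uniform on the points $x^u$. By the Varshamov–Gilbert lemma there are at least $2^{|U|/8}$ nonempty sets $W$, any two of which differ in at least $|U|/8$ elements. The corresponding functions are at squared $L^2(P)$ distance at least $\{0.85(\lambda-1)\}^2/8$. The divergences between the samples are at most $n(\lambda-1)^2/2$. For $n\le c|U|$, Fano's lemma gives a risk of at least $c$. ∎

**Notation for Theorem 3.** Unfold the computation of one $c_v^T$ into a finite $k$-ary tree. Each leaf carries the value $\log x_i$ for some $i$, or the value $0$. At an inner node $v$ let $\phi_v(u)=\log g_v(e^{u_1},\dots,e^{u_k})$ and $s_v(u)=\nabla\phi_v(u)$. The cost shares $s_v(u)$ form a probability vector, and $\phi_v(0)=0$. Reading such weights as a Markov chain on the unfolded tree is also the starting point of Barron and Klusowski (2018).

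The Hessian of $\phi_v$ has zero row sums and off-diagonal entries $s_{v,i}s_{v,j}(\sigma_{ij}-1)$. Hence each $\log s_{v,i}$ is Lipschitz with constant $2(1+\kappa)$, and on bounded sets the shares are within constant factors of $s_v(0)$. For $a\in\mathbb R^k$ let $|a|_v^2=\sum_{i<j}s_{v,i}(0)s_{v,j}(0)(a_i-a_j)^2$, which is the variance of $a$ under $s_v(0)$. It follows that

$$|a^T\nabla^2\phi_v(u)\,a'|\le C_b\,|a|_v\,|a'|_v\qquad\text{for }\|u\|_\infty\le b.\tag{A.5}$$

An *array* $e$ assigns a number $e_v$ to each node. Write $e_{v+}\in\mathbb R^k$ for its values at the children of $v$, and put $V(e)_v=|e_{v+}|_v^2$.

Fix $x$. For $\theta\in[0,1]$ let $y^\theta$ be the array of log costs obtained when all leaf values are multiplied by $\theta$, and let $s_v^\theta=s_v(y_{v+}^\theta)$. Let $E_u^\theta$ denote expectation over the descent from node $u$ to a leaf with transition probabilities $s_v^\theta$. Sums inside $E_u^\theta$ run over the inner nodes visited, including $u$. Note that $E^0$ does not depend on $x$. Define

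$$[\rho]_\theta=\max_uE_u^\theta\sum_v|\rho_v|,\qquad\|e\|=\|e\|_\infty+[V(e)]_0^{1/2}.$$

Finally, put $\psi_v(a)=\phi_v(a)-s_v^0\cdot a$ and

$$\Psi(e)_u=E_u^0\sum_v\psi_v(e_{v+}),\qquad F(e)=e-\Psi(e),\qquad m_u=E_u^0(\text{leaf value}).$$

The equation $F(e)=\theta m$ says that $e=y^\theta$ at the leaves and $e_v=\phi_v(e_{v+})$ at inner nodes. Its only solution is therefore $y^\theta$.

The next lemma is a discrete form of familiar estimates for martingales of bounded mean oscillation. Compare Kazamaki (1994) and Tevzadze (2008).

**Lemma 3. (Estimates Uniform in the Tree)** *The following hold with constants that depend on neither the tree nor $x$.*

*(i) On $\|\cdot\|$-bounded sets, $\Psi$ has a Lipschitz derivative. Also $\Psi(0)=0$ and $D\Psi(0)=0$.*

*(ii) $[\rho]_\theta\le C[\rho]_{\theta'}$ and $\|y^\theta-y^{\theta'}\|\le C|\theta-\theta'|$ for all $\theta,\theta'\in[0,1]$.*

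*(iii) $\|d\|\le C\,\|DF(y^\theta)d\|$ for all arrays $d$ and all $\theta\in[0,1]$.*

*Proof.* Suppose that $e_v=s_v^\theta\cdot e_{v+}+\rho_v$ at every inner node. Under $s_v^\theta$, the expected increase of $e^2$ in one step from $v$ is at least $cV(e)_v-2\|e\|_\infty|\rho_v|$. Summing along the descent gives

$$\|e\|_\infty\le\max_{\rm leaves}|e|+[\rho]_\theta,\qquad[V(e)]_\theta\le C\|e\|_\infty\big(\|e\|_\infty+[\rho]_\theta\big).\tag{A.6}$$

(i) By (A.6) with $\theta=0$, the array $(E_u^0\sum_v\rho_v)_u$ has norm at most $C[\rho]_0$. We have

$$(D\Psi(e)d)_u=E_u^0\sum_v\{s_v(e_{v+})-s_v^0\}\cdot d_{v+}.$$

Then (A.5) and the Cauchy–Schwarz inequality give $\|\{D\Psi(e)-D\Psi(e')\}d\|\le C_b\|e-e'\|\,\|d\|$ whenever $\|e\|,\|e'\|\le b$.

(ii) Let $\Delta=|\theta-\theta'|$ be smaller than a suitable constant, and let $e=y^{\theta'}-y^\theta$. Each $\phi_v$ is nonexpansive in the supremum norm, so $\|e\|_\infty\le\Delta\log\lambda$. By (A.5), $e_v=s_v^\theta\cdot e_{v+}+\rho_v$ with $|\rho_v|\le CV(e)_v$. For small $\Delta$ the last term in (A.6) can be absorbed into the left side, and $[V(e)]_\theta\le C\Delta^2$.

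Let $\Gamma$ be the least constant such that $[\rho]_\theta\le\Gamma[\rho]_{\theta'}$ for all $\rho$. It is finite because the tree is finite. Take $\rho\ge0$ with $[\rho]_{\theta'}=1$, and let $z_u=E_u^{\theta'}\sum_v\rho_v$. By (A.6), $[V(z)]_{\theta'}\le C$, so $[V(z)]_\theta\le C\Gamma$. Moreover,

$$z_v=s_v^\theta\cdot z_{v+}+\rho_v+(s_v^{\theta'}-s_v^\theta)\cdot z_{v+},$$

and the last term is at most $C\{V(e)_vV(z)_v\}^{1/2}$ in absolute value. Summing under $E_u^\theta$ gives $[\rho]_\theta\le1+C\Delta\sqrt\Gamma$. Thus $\Gamma\le1+C\Delta\sqrt\Gamma$, and $\Gamma\le4$ for small $\Delta$. A bounded number of such steps joins any two points of $[0,1]$, and both assertions follow.

(iii) Let $z=D\Psi(y^\theta)d$ and $\xi=d-z$. Then $z$ vanishes at the leaves, and

$$z_v=s_v^\theta\cdot z_{v+}+\rho_v,\qquad\rho_v=(s_v^\theta-s_v^0)\cdot\xi_{v+}.$$

By (ii) and (A.5), $[\rho]_\theta\le C[\rho]_0\le C\|y^\theta\|\,\|\xi\|\le C\|\xi\|$. Now (A.6) and (ii) give $\|z\|\le C\|\xi\|$. ∎

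We now treat all trees and all designs together. A *design* consists of integers $n,p$ and $n$ points of $[1,\lambda]^p$. A *family* $e$ assigns an array to every triple consisting of a design, a tree on $p$ inputs with aggregators in $\mathcal G_2$, and a point of the design. The families whose arrays have uniformly bounded norm form a Banach space $\mathcal X$. By Lemma 3, $\Psi$ and $F$ act on $\mathcal X$ as continuously differentiable maps, and $\theta\mapsto y^\theta$ is a continuous curve in $\mathcal X$.

For a given design and tree, define

$$G(e)=e_{\rm leaf}+\sum_v\big(e_v-s_v^0\cdot e_{v+}\big).$$

This is a random vector in $\mathbb R^n$ under the descent from the root with probabilities $s_v^0$. Its mean is $e_{\rm root}$. On a step from $v$ to its child $i$, its conditional mean changes by $e_{vi}-s_v^0\cdot e_{v+}$. In particular, each coordinate has $L^2$ norm at most $\|e\|$.

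Let $L=\log(8np)$. Call $e\in\mathcal X$ *simple* if for every $\delta>0$ there is a constant $C_\delta$ with the following property. For every design there is a set $S\subset[-C_\delta,C_\delta]^n$ with $\log|S|\le L^{C_\delta}$, such that for every tree some $S$-valued function $\tilde G$ of the path satisfies $\max_j\|G(e)_j-\tilde G_j\|_{L^2}\le\delta$. The set $S$ must not depend on the tree.

The simple families form a closed linear subspace $\mathcal S$ of $\mathcal X$. It contains $m$, because $G(m)$ is the vector of leaf values, which is one of $p+1$ fixed vectors.

**Lemma 4. (Information Bound)** *If $e\in\mathcal S$, then $\Psi(e)\in\mathcal S$.*

*Proof.* In this proof $C$ may also depend on $\|e\|$. We must approximate $G'=G(\Psi(e))=\sum_v\psi_v(e_{v+})$.

(i) *Reduction to a finite set.* Put $\xi_{v,i}=(s_{v,i}^0)^{1/2}(e_{vi}-s_v^0\cdot e_{v+})$. For $\xi\in\mathbb R^k$, let $\chi_v(\xi)$ be the value of $\psi_v$ at the vector with coordinates $\xi_i/(s_{v,i}^0)^{1/2}$, each truncated to $[-2\|e\|,2\|e\|]$. Adding a multiple of $\mathbf 1$ to its argument does not change $\psi_v$. Hence $G'=\sum_v\chi_v(\xi_v)$ at each design point. By (A.5), for all $\xi,\xi'\in\mathbb R^k$,

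$$\chi_v(0)=0,\qquad|\chi_v(\xi)-\chi_v(\xi')|\le C(|\xi|+|\xi'|)\,|\xi-\xi'|.\tag{A.7}$$

Fix $\eta\in(0,1)$, and take $S$ and $\tilde G$ for $e$ at accuracy $\eta$. Let $\mu_v$ be the conditional law of $\tilde G$ given that the path reaches $v$. Put

$$\tilde\xi_{v,i}=(s_{v,i}^0)^{1/2}\int z\,d(\mu_{vi}-\mu_v)(z),\qquad Z=\sum_v\chi_v(\tilde\xi_v).$$

Martingale increments are orthogonal, so at each design point $E\sum_v|\xi_v|^2\le C$ and $E\sum_v|\xi_v-\tilde\xi_v|^2\le\eta^2$. By (A.7), $\max_jE|G'_j-Z_j|\le C\eta$.

(ii) *Counting.* Let $\tau_v^2=\sum_is_{v,i}^0\|\mu_{vi}-\mu_v\|_1^2$. Pinsker's inequality and the chain rule for entropy, used as in Neyman (2013), give

$$E\sum_v\tau_v^2\le2E\sum_v\sum_is_{v,i}^0\,{\rm KL}(\mu_{vi}\,\|\,\mu_v)\le2\log|S|.$$

Each $\tilde\xi_{v,i}$ lies in $\tau_v\operatorname{aconv}S$. Let $S'$ be the set of vectors $(\chi(a_{1j},\dots,a_{kj}))_{j\le n}$, where $a_1,\dots,a_k\in\operatorname{aconv}S$ and $\chi$ is any function satisfying (A.7). This set does not depend on the tree. Since (A.7) is preserved when $\chi$ is replaced by $\tau^{-2}\chi(\tau\,\cdot)$, we have $\chi_v(\tilde\xi_v)\in\tau_v^2S'$. By Markov's inequality, with probability at least $1-\eta$,

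$$Z\in(2\log|S|/\eta)\operatorname{aconv}S'.\tag{A.8}$$

The functions $\chi$ are uniformly bounded and Lipschitz on $[-C_\eta,C_\eta]^k$. Apply (F2) to $S$, (F1) to these functions, and (F2) again to $S'$. This shows that $\operatorname{aconv}S'$ has $\gamma$-nets whose log-size is bounded by a polynomial in $L$ and $1/\gamma$, with degree and coefficients depending on $\eta$. So the set in (A.8) has an $\eta$-net of log-size at most $L^{C'_\eta}$. Let $Z'$ be a nearest point of this net to $Z$ when (A.8) holds, and let $Z'=0$ otherwise.

(iii) *Truncation.* For $\rho\ge0$, expanding the power and conditioning successively gives $E(\sum_v\rho_v)^4\le24[\rho]_0^4$. Since $|\psi_v(e_{v+})|\le CV(e)_v$, it follows that $E(G'_j)^4\le C$. Let $Z''$ be $Z'$ with each coordinate truncated to $[-b,b]$. Then

$$\max_j\|G'_j-Z''_j\|_{L^2}\le C/b+(Cb\eta+4b^2\eta)^{1/2}.$$

Choosing first $b$ large and then $\eta$ small makes this less than any given $\delta$. The vector $Z''$ takes its values in a bounded set of the required size that does not depend on the tree. ∎

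**Proof of Theorem 3.** We first show that $y^1\in\mathcal S$. Note that $y^0=0$. Let $\theta_*$ be the supremum of the $\theta\in[0,1]$ such that $y^{\theta'}\in\mathcal S$ for all $\theta'\le\theta$. Since $\mathcal S$ is closed, $y^{\theta_*}\in\mathcal S$.

By Lemma 4, $F$ restricts to a continuously differentiable map of the Banach space $\mathcal S$ into itself. For $\theta\le\theta_*$ its derivative $DF(y^\theta):\mathcal S\to\mathcal S$ is norm-continuous in $\theta$, is uniformly bounded below by Lemma 3(iii), and is the identity at $\theta=0$. Wherever it is invertible, its inverse has norm at most $C$, so a Neumann series extends invertibility over an interval of fixed length. Hence $DF(y^{\theta_*})$ is invertible on $\mathcal S$.

If $\theta_*<1$, the inverse function theorem gives a solution in $\mathcal S$ of $F(e)=\theta m$ for all $\theta$ near $\theta_*$. That solution must be $y^\theta$, which contradicts the definition of $\theta_*$. Thus $y^1\in\mathcal S$.

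Fix $\eta>0$ and a design of $n+1$ points, and take the set $S$ for $y^1$ at accuracy $\eta$. For any sector of any network, the vector of values of $\log c_v^T$ on the design equals $EG(y^1)$. It is therefore within $\eta$ of the convex hull of $S$. By (F2) these vectors have a $C\eta$-net whose log-size is at most a power of $L$, the power depending on $\eta$. After rounding $\alpha$, the same holds for the values of $(c_v^T)^\alpha$ with $|\alpha|\le B$. By (F2) once more it holds for all regression functions in A3.

The resulting net does not depend on $M$ or $T$. Being finite, it also covers pointwise limits. Lemma 1, with $\eta$ small in terms of $\delta$, completes the proof. ∎

**Proof of Corollary 4.** By A4 and monotonicity, the update (2.1) is a contraction of $[1,\lambda]^M$ with modulus $1-1/\Lambda$ in the metric $\max_v|\log(c_v/c'_v)|$. It therefore has a unique fixed point $c$, and $c^T\to c$. The assertion for $\mathcal G_2$ follows from Theorem 3.

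For $T=\lceil\Lambda\log n\rceil$ we have $\max_v|c_v^T-c_v|\le C/n$. The net in the proof of Theorem 1 therefore covers the equilibrium regression functions once its radius is increased by $C/n$. Since $\log(nT)\le C\log(n\Lambda)$, Lemma 1 gives the assertion for $\mathcal G_1$. ∎
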